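# A Second-Order Principle for Sum–Maximum Asymptotic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known results on the asymptotic independence of a sum-type and a maximum-type statistic give sufficient conditions, which usually keep the exceedances weakly dependent. For even convex statistics of a Gaussian vector with arbitrary covariance, we give a necessary and sufficient condition: the exceedance event must be asymptotically uncorrelated with one quadratic form, given by the expected Hessian of the sum. Independence is also rigid. If the joint distribution function factorizes at a single point, then the sum is asymptotically independent of the whole point process of exceedances. The main step is a dimension-free converse to the quantitative Gaussian correlation inequality. It says that two convex sets with asymptotically orthogonal second-order matrices are asymptotically independent, provided that one of them is noise stable.

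## 1 Introduction

That a sum and a maximum often become independent in the limit is an old observation. It was proved for independent observations by Chow and Teugels (1979), for mixing sequences by Hsing (1995), and for Gaussian sequences by Ho and Hsing (1996) and McCormick and Qi (2000), among others.

High-dimensional testing has renewed the question, because independence allows tests for dense and for sparse alternatives to be combined; see He et al. (2021) and Feng et al. (2024). Shi (2026) identified the argument common to this literature: expand the maximum by inclusion–exclusion, and replace the sum by a proxy that is independent of each finite set of exceedances. This gives a sufficient condition when the binomial moments of the exceedance count are controlled. That note leaves open the extension to extreme point processes, of the kind studied by Heiny and Kleemann (2023).

We determine exactly when independence holds for even convex statistics of Gaussian data. Let $M_n=\max_i|X_{n,i}|$, where the $X_{n,i}$ are centered and jointly Gaussian with any covariance. Let $T_n$ be an even convex sum-type statistic, such as a standardized positive quadratic form, sum of even powers, or trace of a power of a sample covariance matrix. Theorem 4.4 and Corollary 4.5 show that the following are equivalent.

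1. The joint distribution function of $(T_n,M_n)$ factorizes asymptotically at one nondegenerate point $(x,u_n)$.
2. The event $\{M_n\le u_n\}$ is asymptotically uncorrelated with the quadratic part of $T_n$.
3. The maximum test has asymptotically trivial power against a Gaussian random mean whose covariance is the expected Hessian of $T_n$.
4. $T_n$ is asymptotically independent of the point process of all exceedances of $u_n$.

No Gumbel limit, Poisson approximation or weak dependence is assumed, and $T_n$ need not be asymptotically normal.

The proof has two layers. For a standard Gaussian vector $g$ and a convex set $K$ of positive probability, put
$$
m_K=\mathbb E[g\mid g\in K],\qquad H_K=I-\operatorname{Cov}(g\mid g\in K)+m_Km_K^\top .
$$
The first layer, Theorem 3.3, states that for convex sets in any dimension,
$$
\operatorname{tr}(H_{K_n}H_{L_n})\to0\quad\Longrightarrow\quad
\operatorname{Cov}\{\mathbf 1_{K_n}(g),\mathbf 1_{L_n}(g^\rho)\}\to0\quad(0\le\rho<1),
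$$
where $g^\rho$ is a $\rho$-correlated copy of $g$. Thus orthogonality at second order forces orthogonality at every fixed order. The second layer, Lemma 4.1, carries the trace condition from one convex set to all its convex supersets.

The closest earlier result goes in the opposite direction. De, Nadimpalli and Servedio (2021) strengthened the Gaussian correlation inequality of Royen (2014) by bounding the covariance of two symmetric convex sets from *below* in terms of the same trace. Exact equality in Royen's inequality forces the sets to depend on orthogonal subspaces (Nakamura and Tsuji, 2025). Asymptotic equality does not, as a ball and a cube show.

For monotone Boolean functions, upper bounds of our kind come from Talagrand (1996), Benjamini, Kalai and Schramm (1999) and Keller and Kindler (2013). We borrow the use of noise stability from that work. Those arguments, and the Gaussian version of Keller, Mossel and Sen (2014), use a fixed coordinate system. The eigenvectors of the Hessian of a convex function move with the point, and Section 2 deals with this difficulty.

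## 2 Third derivatives and the reduction to second order

Throughout, $g$ is standard Gaussian in $\mathbb R^d$ with law $\gamma$, and $d=d_n$ is arbitrary. The vectors $z$ and $w$ are independent copies of $g$. A superscript $\rho$ denotes a $\rho$-correlated copy. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $J_k$ for the projection onto the $k$th Wiener chaos, and we often suppress $n$.

For square-integrable maps $F,F'$ into a Hilbert space,
$$
\mathbb E\langle F(g),F'(g^\rho)\rangle=\sum_{k\ge0}c_k\rho^k,\qquad
c_k=\mathbb E\langle J_kF,J_kF'\rangle,\qquad
\Big(\sum_k|c_k|\Big)^2\le\mathbb E\|F\|^2\,\mathbb E\|F'\|^2. \tag{1}
$$
We also use the following compactness fact, in one or several variables.

**(C)** A sequence of power series with coefficients bounded in $\ell^1$ has a subsequence that converges both coefficientwise and pointwise on $(0,1)$. In particular, if the values tend to zero, so does each coefficient.

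**Definition 2.1 (Admissible pair).** A matrix $A$ and a *symmetric* tensor $W\in(\mathbb R^d)^{\otimes3}$ form an admissible pair of size $\kappa$ if there is a random matrix $\mathbf A=\mathbf A(g)\succeq0$ with
$$
A=\mathbb E\mathbf A,\qquad W=\mathbb E[\mathbf A\otimes g],\qquad \mathbb E\|\mathbf A\|^2=\kappa^2<\infty .
$$

Bessel's inequality gives $\|W\|\le\kappa$. The example to keep in mind is the Hessian and the third derivative of a smoothed convex function. Roughly speaking, positivity and symmetry confine two of the three indices of $W$ to the range of $A$. In an inner product $\langle W,W'\rangle$, each of these indices then contributes a factor $\operatorname{tr}(AA')^{1/2}$.

**Lemma 2.2 (Two-index bound).** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. In every dimension there is a Borel map $(A,W)\mapsto\Psi$ into a Hilbert space, with $\|\Psi\|\le\|W\|$, such that any two admissible pairs of sizes $\kappa,\kappa'$ satisfy*
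$$
|\langle W,W'\rangle-\langle\Psi,\Psi'\rangle|\le\delta(\kappa^2+\kappa'^2), \tag{2}
$$
$$
|\langle\Psi,\Psi'\rangle|\le C_\delta\operatorname{tr}(AA'). \tag{3}
$$

*Proof.* Fix $\ell\ge1$. Put $R=e^\ell$ and $d\nu(s)=ds/(\ell s)$ on $(0,\infty)$. Let $W_1,\dots,W_d$ be the matrix slices of $W$, and let $\mu=(\sum_kW_k^2)^{1/2}$, so that $\|\mu\|=\|W\|$. Define the spectral projections
$$
E_s=\mathbf 1_{(s/R,\,s]}(\mu),\qquad F_s=\mathbf 1_{[0,s]}(\mu),\qquad
P_s=\mathbf 1_{(s/R^4,\,\infty)}(A),\qquad Q_s=I-P_s .
$$
Then $\int E_s\,d\nu$ is the projection onto the range of $\mu$, and $\int_0^sE_t\,d\nu(t)\preceq F_s$. Primed objects belong to the second pair. A superscript $(i)$ means that a matrix acts on the $i$th index.

In $L^2(\nu^{\otimes3};(\mathbb R^d)^{\otimes3})$, set
$$
\Phi(s_1,s_2,s_3)=(E_{s_1}\otimes E_{s_2}\otimes E_{s_3})W .
$$
Obtain $\Psi$ from $\Phi$ by applying $P^{(i)}_{s_i}$ for the two indices $i$ with the largest $s_i$. Then $\|\Psi\|\le\|\Phi\|=\|W\|$.

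*Step 1: matching the scales.* Let $X$ be an operator from a Hilbert space into $\mathbb R^d$ with $XX^*=\mu^2$. Let $V_s$ be operators between the same spaces, with operator norm at most $s$ and trace norm at most $\operatorname{tr}(\mu'E'_s)$. Splitting $I-E_s$ according to $\mu>s$ and $\mu\le s/R$ gives
$$
|\langle(I-E_s)X,V_s\rangle|\le s\operatorname{tr}\{\mu\mathbf 1_{(s,\infty)}(\mu)\}+\frac sR\operatorname{tr}(\mu'E'_s).
$$
Integrating eigenvalue by eigenvalue, we get
$$
\int|\langle(I-E_s)X,V_s\rangle|\,d\nu\le\frac{\|\mu\|^2+\|\mu'\|^2}{\ell}. \tag{4}
$$
If $X'X'^*=\mu'^2$, the choice $V_s=E'_sX'$ shows that the same quantity bounds
$$
\Big|\langle X,X'\rangle-\int\langle E_sX,E'_sX'\rangle\,d\nu\Big|.
$$

Apply this to the three indices in turn, each time viewing the tensor as an operator into the current index. The maps $v\mapsto(E_sv)_s$ already applied to other indices are isometries on the range of $\mu$. Hence $XX^*=\mu^2$ at every stage, and
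$$
|\langle W,W'\rangle-\langle\Phi,\Phi'\rangle|\le3(\kappa^2+\kappa'^2)/\ell. \tag{5}
$$

*Step 2: $\Psi$ is close to $\Phi$.* Now put $V_s=(Q_sE_s\otimes F_s\otimes I)W$. Whenever index $i$ receives a projection $P_{s_i}$, some other index $j$ has $s_j\le s_i$. Summing over the six ordered pairs $(i,j)$ and using the symmetry of $W$ gives
$$
\|\Phi-\Psi\|^2\le6\int\|V_s\|^2\,d\nu .
$$
Since $\|V_s\|^2=\langle E^{(1)}_sW,V_s\rangle$, inequality (4) with $\mu'=\mu$ yields
$$
\int\|V_s\|^2\,d\nu\le\int\langle W,V_s\rangle\,d\nu+2\kappa^2/\ell. \tag{6}
$$

Let $Y_s=E_s(\sum_kg_kW_k)F_s$ and $G=\int s^{-1}Y_s^\top Y_s\,d\nu$. Admissibility gives
$$
\langle W,V_s\rangle=\mathbb E\operatorname{tr}(\mathbf AQ_sE_sY_s)
\le\mathbb E\big[\|\mathbf A^{1/2}Q_sE_s\|\,\|Y_s\mathbf A^{1/2}\|\big].
$$
By the definition of $Q_s$, we have $\mathbb E\|\mathbf A^{1/2}Q_sE_s\|^2\le sR^{-4}\operatorname{tr}E_s$. Also $\int s^2\operatorname{tr}E_s\,d\nu\le R^2\kappa^2$. The Cauchy–Schwarz inequality therefore gives
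$$
\int\langle W,V_s\rangle\,d\nu\le\frac\kappa R\{\mathbb E\operatorname{tr}(\mathbf AG)\}^{1/2}
\le\frac{\kappa^{3/2}}R(\mathbb E\|G\|^2)^{1/4}. \tag{7}
$$

To bound $G$, write $Y_s=\sum_kg_ka_k$ and $Y_t=\sum_kg_kb_k$. Both $\sum_kb_kb_k^\top$ and $\sum_kb_k^\top b_k$ are at most $t^2I$. By Wick's formula,
$$
\mathbb E\|Y_sY_t^\top\|^2\le\Big\|\sum_ka_kb_k^\top\Big\|^2+2\sum_{k,l}\|a_kb_l^\top\|^2
\le3t^2\sum_k\|a_k\|^2\le3t^2\|E_s\mu\|^2 .
$$
Using this for $t\le s$, we obtain
$$
\mathbb E\|G\|^2\le6\int\|E_s\mu\|^2\int_0^s\frac ts\,d\nu(t)\,d\nu(s)\le6\kappa^2 .
$$
Thus (7) is at most $2\kappa^2/R\le2\kappa^2/\ell$, and (6) gives $\|\Phi-\Psi\|^2\le24\kappa^2/\ell$. Together with (5), this proves (2) once $8\ell^{-1/2}\le\delta$.

*Step 3: proof of (3).* On the region where $s_3$ is smallest,
$$
\langle\Psi,\Psi'\rangle=\langle P'^{(1)}_{s_1}\Psi,\;P^{(2)}_{s_2}\Psi'\rangle
$$
pointwise, because projections on different indices commute. The squared $L^2$ norm of the first factor is at most
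$$
\int\|P'_sP_sE_s\mu\|^2\,d\nu\le\int s^2\operatorname{tr}(P_sP'_s)\,d\nu .
$$
The last integral also bounds the squared norm of the second factor. If $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$ are the eigenpairs of $A$ and $A'$, it equals
$$
\frac{R^8}{2\ell}\sum_{i,j}\min(\lambda_i,\lambda'_j)^2\langle e_i,e'_j\rangle^2\le R^8\operatorname{tr}(AA').
$$
The other two regions are treated identically, so (3) holds with $C_\delta=3R^8$. ∎

The Wick estimate is the fourth-moment case of the noncommutative Khintchine inequality (Lust-Piquard, 1986). Integrating spectral projections over their threshold is a device of Connes (1976).

**Theorem 2.3 (Second-order principle).** *Let $f_n,h_n$ be smooth convex functions on $\mathbb R^{d_n}$ of polynomial growth, with $\mathbb E\|\nabla^2f_n\|^2$ and $\mathbb E\|\nabla^2h_n\|^2$ bounded. If*
$$
\operatorname{tr}(\mathbb E\nabla^2f_n\;\mathbb E\nabla^2h_n)\to0,
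$$
*then $\mathbb E[J_kf_n\,J_kh_n]\to0$ for every $k\ge2$.*

*Proof.* Normalize both bounds to one. For fixed $z$, the random matrix $\mathbf A=\nabla^2f((z+g)/\sqrt2)$ defines a pair $(A(z),W(z))$. Here $A$ is the Hessian of $z\mapsto2\,\mathbb Ef((z+g)/\sqrt2)$, and $W=\nabla A$ by Gaussian integration by parts. So $W$ is symmetric, and the pair is admissible with $\mathbb E\kappa(z)^2\le1$. Define $(A',W')$ from $h$ in the same way.

By (1),
$$
S_n(\rho):=\mathbb E\operatorname{tr}\{A(z)A'(z^\rho)\}=\sum_{j\ge0}a_{n,j}\rho^j,\qquad
a_{n,j}=\frac{(j+2)(j+1)}{2^j}\,\mathbb E[J_{j+2}f\,J_{j+2}h],
$$
and $dS_n/d\rho=\mathbb E\langle W(z),W'(z^\rho)\rangle$. We show by induction that $a_{n,m}\to0$. The case $m=0$ is the hypothesis.

Let $m\ge1$ and assume the claim for all $j<m$, so that $S_n(\rho)\le\rho^m+o(1)$. Fix $\delta>0$ and put
$$
\psi_n(\rho)=\mathbb E\langle\Psi(z),\Psi'(z^\rho)\rangle .
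$$
By (1), this is a power series whose coefficients have $\ell^1$ norm at most one, whatever the value of $\delta$. By (3), $|\psi_n(\rho)|\le C_\delta\rho^m+o(1)$. Every subsequential limit in (C) therefore vanishes to order $m$ at zero. In particular, the coefficient of $\rho^{m-1}$ in $\psi_n$ tends to zero.

By (2), the series $dS_n/d\rho-\psi_n$ is bounded by $2\delta$ on $(0,1)$. Its coefficients have $\ell^1$ norm at most two. By (C), its coefficient of $\rho^{m-1}$ is bounded by a quantity $\omega_m(\delta)$ that depends only on $m$ and $\delta$ and tends to zero with $\delta$. Hence $\limsup_nm|a_{n,m}|\le\omega_m(\delta)$. Letting $\delta\downarrow0$ completes the induction. ∎

## 3 A converse to the Gaussian correlation inequality

We now pass from convex functions to convex sets. Call a sequence of convex sets *nonnegligible* if $\liminf_n\gamma(K_n)>0$.

We use two classical facts. Gaussian measure is log-concave (Prékopa, 1973). A probability density $e^{-U}$ with $\nabla^2U\succ0$ has covariance at most $\int(\nabla^2U)^{-1}e^{-U}$ (Brascamp and Lieb, 1976). The first fact gives $\operatorname{Cov}(g\mid g\in K)\preceq I$, so $H_K\succeq m_Km_K^\top$.

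Jensen's inequality gives $\mathbb E[Y\mid g\in K]\le\log\{\mathbb Ee^Y/\gamma(K)\}$. Apply it to linear $Y$, and to $Y=(g^\top Bg-\operatorname{tr}B)/4$ with $\|B\|=1$. This yields
$$
|m_K|^2\le2\log\frac1{\gamma(K)},\qquad \|H_K\|\le4+8\log\frac1{\gamma(K)}. \tag{8}
$$

**Definition 3.1 (Local second-order matrix).** For $z\in\mathbb R^d$, put $K_z=\sqrt2K-z$ and
$$
\chi_K(z)=\gamma(K_z),\qquad \Lambda_K=-\log\chi_K,\qquad D_K(z)=H_{K_z}.
$$

Differentiation gives $\nabla\Lambda_K=-m_{K_z}$ and $\nabla^2\Lambda_K=I-\operatorname{Cov}(g\mid g\in K_z)$. Hence
$$
0\preceq\nabla^2\Lambda_K\preceq I,\qquad
D_K=\nabla^2\Lambda_K+\nabla\Lambda_K\nabla\Lambda_K^\top,\qquad
\|D_K\|\le4+8\Lambda_K. \tag{9}
$$

**Lemma 3.2 (Localization).** *Let $K_n$ be nonnegligible. Let $B_n\succeq0$ with $\|B_n\|=O(1)$, and put $z_t=z+\sqrt t\,B_n^{1/2}w$. Every moment of $\Lambda_{K_n}(z_t)$ is bounded, uniformly in large $n$ and bounded $t$. For each fixed $t\ge0$,*
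$$
\operatorname{tr}(B_nH_{K_n})\to0\quad\Longleftrightarrow\quad
\operatorname{tr}\{B_nD_{K_n}(z_t)\}\to0\ \text{ in probability},
$$
*and the latter convergence then holds in every $L^q$, $q<\infty$.*

*Proof.* By (8), $\sqrt{\Lambda}$ is $1$-Lipschitz. Also $\chi(z)\ge\gamma(K)/2$ with probability at least $\gamma(K)/2$. Gaussian concentration therefore bounds the moments of $\Lambda(z)$.

The relative entropies between the laws of $z$ and $z_t$, in both directions, are $O(t^2\|B\|^2)$. These laws are thus mutually contiguous, uniformly for bounded $t$. So $\Lambda(z_t)$ is tight, and concentration bounds its moments as well.

Let $\tilde{\mathbb E}$ denote expectation under $\chi\,d\gamma/\gamma(K)$. This law is mutually contiguous with $\gamma$, since its density is bounded and $\Lambda(z)$ is tight. By (9) and uniform integrability, it now suffices to prove
$$
\tfrac12H_K\preceq\tilde{\mathbb E}D_K\preceq\tfrac32H_K. \tag{10}
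$$

Write $m=m_K$ and $\Gamma=\operatorname{Cov}(g\mid g\in K)$. The tilted law is that of $z$ given $(z+g)/\sqrt2\in K$. It has mean $m/\sqrt2$ and covariance $(I+\Gamma)/2$. The Brascamp–Lieb inequality and (9) give
$$
\tfrac12(I+\Gamma)\preceq\tilde{\mathbb E}(I+\nabla^2\Lambda)^{-1}\preceq I-\tfrac12\tilde{\mathbb E}\nabla^2\Lambda ,
$$
so $\tilde{\mathbb E}\nabla^2\Lambda\preceq I-\Gamma$. Integration by parts gives
$$
\tilde{\mathbb E}\nabla\Lambda=-m/\sqrt2,\qquad
\tilde{\mathbb E}[\nabla\Lambda\nabla\Lambda^\top-\nabla^2\Lambda]=\tfrac12(\Gamma-I+mm^\top).
$$
The second identity and the preceding bound give the upper half of (10). The first identity gives $\tilde{\mathbb E}[\nabla\Lambda\nabla\Lambda^\top]\succeq mm^\top/2$. Combined with the second, this gives the lower half. ∎

**Theorem 3.3 (Converse correlation inequality).** *Let $K_n,L_n\subseteq\mathbb R^{d_n}$ be nonnegligible convex sets with $\operatorname{tr}(H_{K_n}H_{L_n})\to0$. Then*
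$$
\operatorname{Cov}\{\mathbf 1_{K_n}(g),\mathbf 1_{L_n}(g^\rho)\}\to0\qquad\text{for every }\rho\in[0,1). \tag{11}
$$
*Suppose in addition that $L_n$ is noise stable, meaning that*
$$
\lim_{\rho\uparrow1}\limsup_n\mathbb E|\mathbf 1_{L_n}(g)-\mathbf 1_{L_n}(g^\rho)|=0. \tag{12}
$$
*Then $\gamma(K_n\cap L_n)-\gamma(K_n)\gamma(L_n)\to0$.*

*Proof.* Apply Lemma 3.2 to $K$ with $B=H_L$, and then to $L$ with $B=\mathbb ED_K$. This gives $\operatorname{tr}(\mathbb ED_K\,\mathbb ED_L)\to0$.

Write $\chi=(\Lambda+e^{-\Lambda})-\Lambda$. By (9), both $\Lambda+e^{-\Lambda}$ and $\Lambda$ have Hessians between $0$ and $D$. Theorem 2.3 applies to each of the four resulting pairs of convex functions. Hence, for $k\ge2$,
$$
\mathbb E[J_k\mathbf 1_K\,J_k\mathbf 1_L]=2^k\,\mathbb E[J_k\chi_K\,J_k\chi_L]\to0 .
$$
For $k=1$, the same conclusion follows from $\langle m_K,m_L\rangle^2\le\operatorname{tr}(H_KH_L)$. Now (1) gives (11). Letting $\rho\uparrow1$ and using (12) gives the last assertion. ∎

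For symmetric sets the trace condition is also necessary. De, Nadimpalli and Servedio (2021) proved that origin-symmetric convex sets satisfy
$$
\gamma(K\cap L)-\gamma(K)\gamma(L)\ge c\min\Big\{a,\frac a{\log^2(1/a)}\Big\},\qquad
a=\tfrac12\gamma(K)\gamma(L)\operatorname{tr}(H_KH_L), \tag{13}
$$
with a universal $c>0$. This is inequality (2) of De, Nadimpalli and Servedio (2022), written in an eigenbasis of $H_K$.

**Remark 3.4 (Both hypotheses are needed).** The set $\{g_1g_2g_3>0\}$ is noise stable and has $H=0$. The centered cube of measure $1/2$ is convex and has $\operatorname{tr}H^2\asymp(\log d)^2/d$. Neither is independent of itself. So the last assertion of Theorem 3.3 requires both convexity and (12).

## 4 From one threshold to all exceedances

**Lemma 4.1 (Transfer).** *Let $K_n,K'_n$ be nonnegligible convex sets. Suppose that for each small $\varepsilon>0$ there are convex sets $K''_{n,\varepsilon}$ with*
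$$
(1-\varepsilon)K''_{n,\varepsilon}+\varepsilon K_n\subseteq K'_n,\qquad
\lim_{\varepsilon\downarrow0}\limsup_n\gamma(K'_n\,\triangle\,K''_{n,\varepsilon})=0 .
$$
*If $B_n\succeq0$, $\|B_n\|=O(1)$ and $\operatorname{tr}(B_nH_{K_n})\to0$, then $\operatorname{tr}(B_nH_{K'_n})\to0$.*

*Proof.* Put $f_K=\Lambda_K+\Lambda_K^2/2\ge0$. Then $D_K\preceq\nabla^2f_K\preceq(1+\Lambda_K)D_K$. The heat equation gives
$$
\mathbb Ef_K(z_t)-\mathbb Ef_K(z)=\frac12\int_0^t\mathbb E\operatorname{tr}\{B\nabla^2f_K(z_\tau)\}\,d\tau\ge0. \tag{14}
$$
By Lemma 3.2, this tends to zero for every fixed $t$.

Next, $z_1=(1-\varepsilon)z+\varepsilon z_{1/\varepsilon^2}$. By log-concavity of $\gamma$ and the assumed inclusion,
$$
\mathbb Ef_{K'}(z_1)\le(1-\varepsilon)\mathbb Ef_{K''}(z)+\varepsilon\,\mathbb Ef_K(z_{1/\varepsilon^2})
\le\mathbb Ef_{K''}(z)+C\varepsilon+o(1),
$$
where $C$ does not depend on $\varepsilon$.

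We have $\mathbb E|\chi_{K'}-\chi_{K''}|\le\gamma(K'\triangle K'')$. With the moment bounds of Lemma 3.2, this shows that $\mathbb Ef_{K''}(z)-\mathbb Ef_{K'}(z)$ vanishes as $n\to\infty$ and then $\varepsilon\downarrow0$. Hence (14), for $K'$ and $t=1$, tends to zero. Every subsequence therefore has a further subsequence along which the integrand tends to zero at some fixed $\tau$. Lemma 3.2 finishes the proof. ∎

**Definition 4.2 (Sum-type statistic).** Let $r$ be fixed. A sequence $T_n=(T_{n,1},\dots,T_{n,r})$ of functions of $g$ is *regular* if it is tight and all its subsequential limits have continuous marginal distribution functions. It is *sum-type* if it is regular, bounded in $L^2$, and
$$
\lim_{\rho\uparrow1}\limsup_n\mathbb E|T_n(g)-T_n(g^\rho)|^2=0 .
$$

Standardized polynomials of bounded degree are sum-type, by (1) and the anti-concentration inequality of Carbery and Wright (2001). For a sum-type statistic, every set $\{T_n\le x\}$ satisfies (12).

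We use Lemma 4.1 in two situations.

- **Supersets.** If $K'\supseteq K$, take $K''=K'$.
- **Other thresholds.** Let $K=\{T\le x_0\}$ and $K'=\{T\le x\}$, where $T$ is regular and has convex coordinates. Take $K''=\{T\le(x-\varepsilon x_0)/(1-\varepsilon)\}$.

Define the *dependence error*
$$
\Delta(T_n,K_n)=\sup_{x\in\mathbb R^r}\ \sup_{K'\supseteq K_n\text{ convex}}
\big|\mathbb P\{T_n\le x,\ g\in K'\}-\mathbb P\{T_n\le x\}\gamma(K')\big| .
$$

**Theorem 4.3 (Trace criterion).** *Let $T_n$ be sum-type with convex coordinates. Let $L_n=\{T_n\le x_0\}$ and $K_n$ be nonnegligible convex sets. If $\operatorname{tr}(H_{L_n}H_{K_n})\to0$, then $\Delta(T_n,K_n)\to0$.*

*Suppose moreover that $K_n=\{M_n\le y_0\}$ for a regular convex statistic $M_n$. Then $\Delta(T_n,\{M_n\le y\})\to0$ whenever $\{M_n\le y\}$ is nonnegligible, and*
$$
\sup_{x,y}\big|\mathbb P\{T_n\le x,\ M_n\le y\}-\mathbb P\{T_n\le x\}\mathbb P\{M_n\le y\}\big|\to0 .
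$$

*Proof.* By regularity, it suffices to treat a fixed $x$ and an arbitrary sequence $K'_n\supseteq K_n$. Passing to subsequences, we may assume that $L'_n=\{T_n\le x\}$ is nonnegligible, since otherwise its covariances vanish.

Lemma 4.1 with $B=H_L$ gives $\operatorname{tr}(H_LH_{K'})\to0$. A second application, with $B=H_{K'}$, gives $\operatorname{tr}(H_{L'}H_{K'})\to0$. Theorem 3.3 now proves the first assertion.

For the second, use Lemma 4.1 first to move from $y_0$ to $y$. Regularity of $M_n$ gives uniformity in $y$. ∎

No symmetry was used, so Theorem 4.3 covers one-sided maxima and nonzero means. With symmetry we obtain a characterization. For a scalar statistic $T$, write
$$
\mathcal A(T)=\mathbb E[(gg^\top-I)T].
$$
This is the expected Hessian of $T$, and $J_2T=\frac12\{g^\top\mathcal A(T)g-\operatorname{tr}\mathcal A(T)\}$.

**Theorem 4.4 (Characterization of sum–maximum independence).** *Let $T_n$ be sum-type with even convex coordinates. Let $K_n$ be nonnegligible origin-symmetric convex sets. Fix any numbers $x_j$ such that each $\{T_{n,j}\le x_j\}$ is nonnegligible. The following are equivalent.*

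1. *For each $j$, $\ \mathbb P\{T_{n,j}\le x_j,\ g\in K_n\}-\mathbb P\{T_{n,j}\le x_j\}\gamma(K_n)\to0$.*
2. *For each $j$, $\ \operatorname{tr}\{\mathcal A(T_{n,j})H_{K_n}\}\to0$. Equivalently, $\operatorname{Cov}(J_2T_{n,j},\mathbf 1_{K_n})\to0$.*
3. *For each $j$, $\ \mathbb P\{g+\mathcal A(T_{n,j})^{1/2}w\in K_n\}-\gamma(K_n)\to0$.*
4. *$\Delta(T_n,K_n)\to0$.*

*They imply the trace condition of Theorem 4.3, and hence its second assertion when that applies.*

*Proof.* For symmetric convex $L$ we have $\gamma(L)H_L=\mathbb E[(I-gg^\top)\mathbf 1_L]$, which we read as zero when $\gamma(L)=0$. This shows that the two forms of (2) agree. For an even convex scalar $T\in L^2$, the layer-cake formula gives
$$
\mathcal A(T)=\int_{\mathbb R}\mathbb P\{T\le x\}\,H_{\{T\le x\}}\,dx\succeq0. \tag{15}
$$

*(1) ⇒ (2).* Let $T=T_{n,j}$. By (13), $\operatorname{tr}(H_{\{T\le x_j\}}H_K)\to0$. Pair (15) with $H_K$. The integrand is bounded, and it tends to zero for every $x$ by Lemma 4.1 and (8). The part of the integral over $|x|>b$ is at most
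$$
\|g^\top H_Kg-\operatorname{tr}H_K\|_{L^4}\,\|T\mathbf 1\{|T|>b\}\|_{L^{4/3}}=O(b^{-1/2}),
$$
uniformly in $n$. This proves (2).

*(2) ⇒ (4).* Choose $x_0$ so that $L=\{T_n\le x_0\}$ is nonnegligible, and put $S=\sum_j(T_{n,j}-x_{0,j})_+$. By (15), $\mathcal A(S)\preceq\sum_j\mathcal A(T_{n,j})$. Applying (15) to $S$ therefore gives, for each $\eta>0$,
$$
\frac1\eta\int_0^\eta\mathbb P\{S\le s\}\operatorname{tr}(H_{\{S\le s\}}H_K)\,ds\to0 .
$$
By Bessel's inequality, $\|\mathbb P\{S\le s\}H_{\{S\le s\}}-\gamma(L)H_L\|^2\le2\,\mathbb P\{0<S\le\eta\}$ for $0\le s\le\eta$. By regularity, this bound vanishes as $n\to\infty$ and then $\eta\downarrow0$. Hence $\operatorname{tr}(H_LH_K)\to0$, and Theorem 4.3 applies.

*(4) ⇒ (1)* is immediate.

*(2) ⇒ (3).* Take $B=\mathcal A(T_{n,j})$ in Lemma 3.2. The difference in (3) is $\mathbb E\chi_K(z_2)-\mathbb E\chi_K(z)$. Since $|\operatorname{tr}(B\nabla^2\chi_K)|\le\operatorname{tr}(BD_K)$, the heat equation shows that it tends to zero.

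*(3) ⇒ (2).* With the same $B$, fix $t>0$ such that $e^{tB}\preceq I+B$ for all $n$. For symmetric convex $K$, the function $\tau\mapsto\log\gamma(e^{-\tau B/2}K)$ is concave (Cordero-Erausquin, Fradelizi and Maurey, 2004). Its derivative at zero is $-\frac12\operatorname{tr}(BH_K)$. By Anderson's inequality, enlarging the covariance lowers the probability of $K$. Hence
$$
\mathbb P\{g+B^{1/2}w\in K\}\le\gamma(e^{-tB/2}K)\le\gamma(K)\exp\{-\tfrac t2\operatorname{tr}(BH_K)\},
$$
and (2) follows. ∎

The supremum over convex supersets in $\Delta$ is what yields the point process.

**Corollary 4.5 (Exceedance process).** *Let $X_{n,i}$ be convex functions of $g$, let $K_n=\{\max_iX_{n,i}\le u_n\}$, and suppose that $\Delta(T_n,K_n)\to0$. Fix $m$. For any index sets $I_{n,l}$ and levels $u_{n,l}\ge u_n$, put*
$$
N_{n,l}=\#\{i\in I_{n,l}:X_{n,i}>u_{n,l}\},\qquad l=1,\dots,m .
$$
*Then, for every $k\in\{0,1,\dots\}^m$,*
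$$
\sup_x\big|\mathbb P\{T_n\le x,\ N_n=k\}-\mathbb P\{T_n\le x\}\mathbb P\{N_n=k\}\big|\to0 .
$$

*Proof.* Fix $\theta\in(0,1)^m$. Retain each constraint $X_{n,i}\le u_{n,l}$, $i\in I_{n,l}$, independently with probability $1-\theta_l$. The retained constraints define a random convex set $K'\supseteq K_n$, and
$$
\mathbb P\{g\in K'\mid g\}=\prod_l\theta_l^{N_{n,l}} .
$$
For any sequence $x_n$, the covariance of this product with $\mathbf 1\{T_n\le x_n\}$ is therefore bounded by $\Delta(T_n,K_n)$. This covariance is a power series in $\theta$ whose coefficients are the differences in the statement. Apply (C). ∎

In particular, $T_n$ is asymptotically independent of any fixed number of top order statistics above $u_n$. If $T_n$ and the exceedance process converge in law, their limits are independent, whatever the clustering. When the normalized maximum is regular, Theorem 4.3 extends this to all nonnegligible levels.

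Convexity of the sum can be dropped at the price of a different matrix.

**Proposition 4.6 (Nonconvex statistics).** *Let $T_n$ be sum-type and weakly differentiable, with $\sum_j\mathbb E|\nabla T_{n,j}|^2=O(1)$. Put*
$$
B_n=\Big(\sum_j\mathbb E[\nabla T_{n,j}\nabla T_{n,j}^\top]\Big)^{1/2}.
$$
*If $K_n$ are nonnegligible convex sets and $\operatorname{tr}(B_nH_{K_n})\to0$, then $\Delta(T_n,K_n)\to0$.*

*Proof.* By Lemma 4.1, it suffices to treat $K'=K$. Write $H=H_K$, and let $\Pi$ project onto the positive spectral subspace of $B-H$. Then $\operatorname{tr}(\Pi^\perp B^2)\le\operatorname{tr}(\Pi^\perp HB)$ and $\operatorname{tr}(\Pi H^2)\le\operatorname{tr}(\Pi HB)$. Adding these gives the inequality of Powers and Størmer (1970):
$$
\|\Pi^\perp B\|^2+\|\Pi H\|^2\le\operatorname{tr}(BH)\to0 .
$$
By the Gaussian Poincaré inequality, the proxy $T^\circ=\mathbb E[T\mid\Pi g]$ satisfies $\mathbb E|T-T^\circ|^2\le\|\Pi^\perp B\|^2$. By regularity we may replace $T$ by $T^\circ$. We may then replace $\mathbf 1_K$ by $f=\mathbb P\{g\in K\mid\Pi g\}$.

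In $\mathbb R^{3d}$, consider the convex sets
$$
K_1=\{\Pi g+\Pi^\perp z\in K\},\qquad K_2=\{\Pi g+\Pi^\perp w\in K\}.
$$
They satisfy $\operatorname{tr}(H_{K_1}H_{K_2})=\|\Pi H\Pi\|^2\to0$. By (11), $\operatorname{Cov}\{f(g),f(g^\rho)\}\to0$ for all $\rho<1$. Hence $\mathbb E[f(g^\rho)\mid g]$ has vanishing variance for all $\rho<1$. Since $\{T^\circ\le x\}$ satisfies (12), its covariance with $f$ tends to zero. ∎

## 5 Examples and applications

In the first two examples, $X=Vg\sim N(0,\Sigma)$ has $p\to\infty$ coordinates, and the rows $v_i$ of $V$ are unit vectors. Write $\phi$ and $\overline\Phi$ for the standard normal density and tail. A *classical threshold* $u$ is one for which $p\overline\Phi(u)$ has a positive finite limit. Then $\phi(u)\asymp u/p$ and $u^2\sim2\log p$.

For $K=\bigcap_i\{X_i\le u\}$ and an affine vector field $\xi$, the divergence theorem gives
$$
\big|\mathbb E[(\operatorname{div}\xi-\langle g,\xi\rangle)\mathbf 1_K]\big|
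\le\phi(u)\sum_i\mathbb E\big[|\langle\xi,v_i\rangle|\;\big|\;X_i=u\big]. \tag{16}
$$

### 5.1 The linear sum of correlated Gaussian variables

Let $T=\langle a,g\rangle$ be the standardized sum of the $X_i$, and let $K=\{\max_iX_i\le u\}$ be nonnegligible. Since $H_{\{T\le0\}}=(4/\pi)aa^\top$, Theorem 4.3 shows that
$$
\Delta(T,K)\to0\quad\Longleftrightarrow\quad
\mathbb E[T\mid K]\to0\ \text{ and }\ \mathbb E[T^2\mid K]\to1 .
$$
Necessity follows from uniform integrability.

Put $r_i=\operatorname{Cov}(X_i,T)$. At a classical threshold, (16) with $\xi=a$ and $\xi=Ta$ verifies the condition whenever $\sum_ir_i^2=o(p/\log p)$. The assumptions of Shi (2026, Section 5.2) give $\sum_ir_i^2\le\sqrt p\,(\log p)^{C}$. The independence proved there thus extends to the whole exceedance process.

### 5.2 Blocks of $L_q$ statistics under arbitrary covariance

For even $q\ge2$, put
$$
T_q=\|\Sigma\|^{-1}\sum_i(X_i^q-\mathbb EX_i^q).
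$$
The Hermite expansion shows that $\operatorname{Var}T_q\asymp1$, so $T_q$ is an even convex sum-type statistic. Its expected Hessian is a positive constant times $V^\top V/\|\Sigma\|$. Condition (2) of Theorem 4.4 is therefore the same for every $q$. For a nonnegligible $K=\{\max_i|X_i|\le u\}$, it reads
$$
\operatorname{Cov}\Big(\sum_iX_i^2,\ \mathbf 1_K\Big)=o(\|\Sigma\|). \tag{17}
$$

This gives a dichotomy for every sequence of correlation matrices. If (17) holds, every finite block $(T_{q_1},\dots,T_{q_r})$ is asymptotically independent of the exceedance process. If (17) fails, factorization fails for every $q$ and every nonnegligible threshold of $T_q$.

At a classical threshold, $K$ is nonnegligible by Šidák's inequality. Apply (16) to the vectors $\pm v_i$, with $\xi=V^\top Vg$. The covariance in (17) is then at most
$$
2\phi(u)\sum_i\big\{u(\Sigma^2)_{ii}+(\Sigma^3)_{ii}^{1/2}\big\}
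\le2\phi(u)\big\{u\|\Sigma\|^2+\sqrt p\,\|\Sigma\|^{3/2}\big\}
$$
in absolute value. So (17) holds as soon as $\operatorname{tr}\Sigma^2=o\{p^2/(\log p)^2\}$. For comparison, Theorem 3 of Feng et al. (2024) treats $q=2$ and the maximum alone, under assumptions that force $\operatorname{tr}\Sigma^2\le p(\log p)^C$.

### 5.3 Invariant statistics and arbitrary norms

Let $d\to\infty$. Let $T$ be a scalar even convex sum-type statistic, invariant under a group of orthogonal maps that acts irreducibly. Examples are $\sum_ig_i^q$ for even $q$, and $\operatorname{tr}(G^\top G)^k$ for a standard Gaussian matrix $G$, after standardization.

Invariance gives $\mathcal A(T)=\alpha I/\sqrt d$ with $\alpha=O(1)$. Moreover, $\alpha$ stays away from zero. Otherwise Theorem 4.4 would make $T$ asymptotically independent of itself along a subsequence.

Let $M$ be *any* norm, with distribution function $F$, such that $(M-b_n)/a_n$ has a continuous limit law. Take $u=b_n+a_ny$ with limiting probability in $(0,1)$. Differentiating the measure of a dilate gives
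$$
\operatorname{tr}H_{\{M\le u\}}=uF'(u)/F(u).
$$
Concavity of $\log F$ gives $F'(u)\asymp1/a_n$. Theorem 4.4 now yields
$$
T\text{ and }M\text{ are asymptotically independent}\quad\Longleftrightarrow\quad b_n/a_n=o(\sqrt d).
$$

Thus the marginal normalization of $M$ decides the question. For the largest singular value of an $n\times p$ Gaussian matrix with $p/n\to c\in(0,\infty)$, we have $b_n/a_n\asymp n^{2/3}$ (Johnstone, 2001) and $\sqrt d\asymp n$. Independence therefore holds, although this maximum has a Tracy–Widom limit.

## 6 Discussion and extensions

For even convex statistics of Gaussian data, Theorem 4.4 reduces sum–maximum independence to one covariance per statistic. Corollary 4.5 shows that the point-process extension raised by Shi (2026) then needs no further hypothesis.

Three limitations remain. First, Theorem 2.3 is proved by compactness and gives no rate. By analogy with Keller and Kindler (2013), we expect the covariance in (11) to be bounded by a power of the trace. Second, the necessity of the trace condition uses symmetry: the sets $(-\infty,0]$ and $[-1,1]$ are exactly independent, yet their trace is positive. Third, the input must be Gaussian, since every function on $\{-1,1\}^d$ extends to a convex function. Other models, including the pairwise covariance and rank statistics treated by Shi (2026), can be reached by our method only through a joint Gaussian approximation.
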